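# A short proof that ABSURDIST converges at small learning rates

Claude

*Autonomous unpublished manuscript*

The ABSURDIST algorithm of Goldstone and Rogosky [8] matches two concept systems by repeatedly adjusting a matrix $C_t$ of correspondences. The 2004 report [2] interprets it as damped gradient ascent, with a learning rate $L$, for a quadratic energy on a cube. Its main claim is that the process converges whenever it stays in the cube and $0<L<2/\|\mathcal A\|$, where $\mathcal A$ is the Hessian of the energy.

The report proves that the energy increases. It states convergence of the matrices themselves as Conjecture 1, with an unfinished seven-step sketch. This note gives a complete three-step proof for both damping rules of the report, over the same range of $L$. It uses only compactness and the pseudo-inverse of a matrix, and needs no nondegeneracy assumption.

One qualification is unavoidable. As worded, Conjecture 1 allows an arbitrary continuous damping function, and in that generality it is false. With constant parameters, $L$ as above, and iterates in the cube, we settle three questions.

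- *Does the process converge?* It does, from every starting point, for ABSURDIST's own "soft" rule and for the "hard" truncation rule. It is enough that the damping factor be at least a positive constant times $d^p$ for some $0<p<2$, where $d$ is the distance to the bound being approached.
- *Is a condition on the damping needed?* Yes: convergence can fail at $p=2$. For almost every external input, however, every damping function gives convergence.
- *What is the limit?* In these convergent cases it is a stationary point. For the soft rule, at learning rates that keep the cube invariant, it is a strict local maximum for almost every external input and almost every starting point.

Section 1 describes the update. Section 2 contains the whole convergence proof, followed by a comparison with earlier work. Sections 3 and 4 are supplements, giving the counterexample and the "almost every" statements.

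## 1 The update formula

We regard an $n\times n$ correspondence matrix as a point of the cube $Q=[0,1]^m$, where $m=n^2$. Superscripts denote coordinates, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The net input and the energy are

$$N(C)=b+\mathcal AC,\qquad K(C)=\tfrac12(C,\mathcal AC)+(b,C).$$

In ABSURDIST, the external input $b=\alpha E$ is the weighted external similarity, and $\mathcal AC=\beta R(C)-\chi I(C)$ is excitation minus inhibition. We allow any vector $b$ and any symmetric matrix $\mathcal A$. Expanding the quadratic gives, for all $C,Z\in\mathbb R^m$,

$$K(Z)-K(C)=(N(C),Z-C)+\tfrac12(Z-C,\mathcal A(Z-C)),\tag{1}$$

or equivalently

$$K(Z)-K(C)=\tfrac12\bigl(N(C)+N(Z),\,Z-C\bigr).\tag{2}$$

Writing $N_t=N(C_t)$, one step of the process is

$$C_{t+1}=C_t+LV_t,\qquad V_t^i=\theta_t^iN_t^i,\qquad 0\le\theta_t^i\le1.\tag{3}$$

Call $1$ the *target* of coordinate $i$ if $N^i\ge0$, and call $0$ its target otherwise. Let $d^i$ be the distance from $C^i$ to its target. A point of $Q$ is *stationary* if $N^id^i=0$ for all $i$. This is the first-order condition for a maximum of $K$ on $Q$.

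The two rules in [2] choose the damping factors as follows.

- **Soft damping**, used by ABSURDIST: $\theta^i=d^i$.
- **Hard damping**, or truncation: $\theta^i=\min\{1,\,d^i/(L|N^i|)\}$, with $\theta^i=1$ if $N^i=0$.

Put $\nu=\max_{C\in Q}\|N(C)\|_\infty$. The hard rule always preserves $Q$. The soft rule does so when $L\nu\le1$, which is a standing assumption of [2], because then $|LV^i|\le d^i$. Both rules satisfy

$$\theta^i\ge d^i/(1+L\nu).\tag{4}$$

More generally, a *damping function* in the sense of [2] is a continuous rule $V=\operatorname{Damp}(N,C)$ of the form (3) for which $V^i=0$ exactly when $N^id^i=0$.

## 2 Convergence of the iterative process

**Assumptions.** From now on:

- $\mathcal A$ is symmetric, $L>0$, and $L\|\mathcal A\|<2$. Thus $\gamma=L(1-L\|\mathcal A\|/2)$ is positive.
- The sequence $C_t$ obeys (3) and stays in $Q$.

**Convergence analysis.** We first reprove the energy increase, which is Proposition 1 of [2].

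**Proposition 1.** *At every step,*

$$K(C_{t+1})-K(C_t)\ \ge\ \gamma\,(N_t,V_t)\ \ge\ \gamma\|V_t\|^2.$$

*Proof.* Since $0\le\theta_t^i\le1$, we have $\|V_t\|^2\le(N_t,V_t)$. By (1), the increase is at least $L(N_t,V_t)-\frac12L^2\|\mathcal A\|\|V_t\|^2\ge\gamma(N_t,V_t)$. $\square$

To pass from the energy to the iterates, we compare $C_t$ with a nearby point whose energy is exactly the limiting one. That point is allowed to lie outside the cube, so it can be found by solving linear equations.

**Theorem 2.** *Under the assumptions above, suppose that there are $\kappa>0$ and $0<p<2$ such that*

$$\theta_t^i\ge\kappa\,(d_t^i)^p\qquad\text{for all }t,i.\tag{5}$$

*Then $\sum_t\|C_{t+1}-C_t\|<\infty$, and $C_t$ converges to a stationary point. By (4), this applies with $p=1$ to both soft and hard damping.*

*Proof.* The energy is bounded on $Q$, so it increases to a limit $K_*$. Put

$$e_t=K_*-K(C_t),\qquad \Delta_t=e_t-e_{t+1},\qquad r_t^i=\min\{|N_t^i|,d_t^i\},\qquad g_t=\max_i|N_t^i|\,r_t^i,$$

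and let $a=(2+p)/4<1$. Note that $r_t^i\le\sqrt{g_t}$. The $O(\cdot)$ estimates below are for large $t$, with constants that may depend on the run.

*Step 1: $g_t$ bounds the energy gain from below.* Both $d_t^i$ and $|N_t^i|$ are at least $r_t^i$, and $p<2$. Hence

$$N_t^iV_t^i\ge\kappa|N_t^i|^2(r_t^i)^p\ge\kappa\bigl(|N_t^i|r_t^i\bigr)^{2a}.$$

Proposition 1 now gives

$$\Delta_t\ge\gamma\kappa\,g_t^{2a}.\tag{6}$$

In particular $g_t\to0$, and so $r_t\to0$.

*Step 2: $g_t$ bounds the remaining energy from above.* Define an affine map $F_t:\mathbb R^m\to\mathbb R^m$ by

$$F_t^i(C)=\begin{cases}N^i(C)&\text{if }|N_t^i|\le d_t^i,\\ C^i-(\text{the target of }i\text{ at time }t)&\text{otherwise.}\end{cases}$$

Then $|F_t^i(C_t)|=r_t^i$. There are at most $3^m$ such maps. To show that $e_t=O(g_t)$, we may therefore fix a map $F$ that occurs infinitely often and consider only the times with $F_t=F$.

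Let $P$ be a limit point of $C_t$ along those times. Then $F(P)=0$ and $K(P)=K_*$. If $Z\in\mathbb R^m$ is any zero of $F$, then for each $i$ either $N^i(Z)=N^i(P)=0$ or $Z^i=P^i$. By (2), *every zero of $F$ has energy $K_*$*.

Write $F(C)=M(C-P)$, let $M^+$ be the pseudo-inverse of $M$, and set

$$Z_t=C_t-M^+F(C_t).$$

Since $MM^+M=M$, this is a zero of $F$. Also $\|Z_t-C_t\|\le\|M^+\|\|r_t\|=O(\sqrt{g_t})$.

Each product $N_t^i(Z_t^i-C_t^i)$ is $O(g_t)$. Indeed, $|N_t^i|=r_t^i\le\sqrt{g_t}$ in the first case of the definition of $F_t$, and $|Z_t^i-C_t^i|=r_t^i$ in the second. By (1),

$$e_t=K(Z_t)-K(C_t)=O(g_t).\tag{7}$$

*Step 3: summation.* By (6) and (7), there is a $c>0$ with $e_t^a\le c\sqrt{\Delta_t}$ for all large $t$. If $e_t=0$, then $\Delta_t=0$. Otherwise

$$\sqrt{\Delta_t}\ \le\ c\,\Delta_t\,e_t^{-a}\ \le\ c\int_{e_{t+1}}^{e_t}s^{-a}\,ds.\tag{8}$$

As $a<1$, these integrals have a finite sum. Proposition 1 gives $\|C_{t+1}-C_t\|\le L\sqrt{\Delta_t/\gamma}$, so the path has finite length and converges to some $C_*\in Q$. If $N^i(C_*)\ne0$, then $r_t^i\to0$ forces $C_*^i$ to equal its target. Thus $C_*$ is stationary. $\square$

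**Convergence rate.** For the soft rule, $a=3/4$. For large $t$, and as long as $e_{t+1}>0$,

$$e_{t+1}^{-1/2}-e_t^{-1/2}\ge\tfrac12\Delta_te_t^{-3/2}\ge 1/(2c^2).$$

Thus $e_t=O(t^{-2})$, and summing (8) gives $\|C_t-C_*\|=O(e_t^{1/4})=O(t^{-1/2})$.

For the hard rule, $|V_t^i|\ge\min\{1,1/L\}\,r_t^i$. Proposition 1 and (7) then give $e_t=O(\Delta_t)$, so the energy and the iterates converge exponentially.

**Relation to earlier work.** Step 3 is Łojasiewicz's finite-length argument, in the discrete form used in [1, 3]. Estimate (7) is of a known type; compare Forti and Tesi's inequality for quadratics on a cube [7].

The hard rule is gradient projection. Its convergence is known from the error bound of Luo and Tseng [11], and also from the Kurdyka–Łojasiewicz theory [3]. The use of (2) to show that the energy is constant on pieces of the stationary set goes back at least to [11].

For the soft rule, whose factors $d^i$ are those of the Coleman–Li scaling [6], we know of no earlier complete proof. The closest work is that of Tseng, Bomze and Schachinger [12], continued in [4]. They treat quadratic programs with the gradient scaled by powers of the coordinates, regardless of its sign. The splitting into small-gradient and near-boundary coordinates, and the restriction to powers below $2$, already appear in [12].

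More recently, Chen and So [5] proved convergence of entropic gradient steps through a scaled Kurdyka–Łojasiewicz inequality for subanalytic functions. Lin, Qian, Shi and Li [10] analyze regret matching by moving each iterate to a nearby face and applying a gradient inequality there.

The simplification here is in Step 2. These convergence proofs call on an error bound for polyhedral systems, such as Hoffman's, or on a separately established gradient inequality. Our point $Z_t$ need not be feasible or satisfy any sign condition, so its explicit formula replaces both. Unlike the sketch in [2], the proof also makes no distinction between interior and boundary limits, or between definite, singular and indefinite $\mathcal A$.

## 3 A damping function without convergence

Condition (5) cannot be dropped, or even weakened to $p=2$. This is so even for ABSURDIST's own net input on two systems of two concepts each. We write $s_\pm=\max\{\pm s,0\}$.

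**Proposition 3.** *There is an ABSURDIST net input with $n=2$ and $\|\mathcal A\|\le2$ with the following property. For every $0<L\le\frac12$, some damping function preserves $Q$, satisfies (5) with $p=2$, and has a run that does not converge. Hence Conjecture 1 of [2] fails for general damping functions.*

*Proof.* Take $\alpha=\beta=\chi=1$ and all edge similarities equal to $1$. Let $E(1,1)=0$, and let the other entries of $E$ be $1$. With $\bar\jmath=3-j$ and $\bar k=3-k$, the net input of [2] is

$$N(j,k)=E(j,k)+C(\bar\jmath,\bar k)-\tfrac12\bigl(C(\bar\jmath,k)+C(j,\bar k)\bigr).$$

Thus $\|\mathcal A\|\le2$ and $\nu\le2$. We prescribe a run and then fit the damping to it. Let $f(s)=\sin\log s$, and for large $t$ put

$$C_t=\begin{pmatrix}x_t&1-v_t\\1-v_t&1-u_t\end{pmatrix},\qquad x_t=\frac12+\frac{f(t)}4,\quad u_t=\frac2{Lt},\quad v_t=u_t+\frac{f(t+1)-f(t)}L.$$

Every point of $[\frac14,\frac34]$ is a limit point of $x_t$, so $C_t$ does not converge.

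For the entry $i=(1,1)$, the net input is $v_t-u_t$, and $x_{t+1}-x_t=\frac L4(v_t-u_t)$. This entry therefore follows (3) with the factor $\varphi^i(d^i)$, where $\varphi^i(d)=\min\{d,\frac14\}$.

Now let $i$ be any other entry. Its net input is $x_t+v_t$ or $(3-x_t+u_t)/2-v_t$, which lies in $[\frac14,2]$ for large $t$. So $d_t^i$ is $u_t$ or $v_t$. We have $|f'(s)|\le1/s$ and $|f''(s)|\le\sqrt2/s^2$. Since $1$ and $\sqrt2$ are both less than $2$, it follows that

$$d_t^i\asymp t^{-1},\qquad d_t^i-d_{t+1}^i\asymp t^{-2},$$

where $\asymp$ means that the ratio lies between positive constants for large $t$. The factor required by (3) is therefore

$$\theta_t^i=\frac{d_t^i-d_{t+1}^i}{LN_t^i}\asymp(d_t^i)^2.$$

Start the run at a time after which these estimates hold and $\theta_t^i\le d_t^i\le1$. The points $d_t^i$ decrease strictly to $0$. Linear interpolation thus gives a continuous function $h^i$ on $(0,1]$, lying between positive constants, with $h^i(d_t^i)=\theta_t^i/(d_t^i)^2$. Set $\varphi^i(d)=\min\{d,\,d^2h^i(d)\}$ and $\varphi^i(0)=0$.

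All four functions $\varphi^i$ are continuous and satisfy $\kappa d^2\le\varphi^i(d)\le d$ for some $\kappa>0$. Hence

$$\operatorname{Damp}(N,C)^i=N^i_+\,\varphi^i(1-C^i)-N^i_-\,\varphi^i(C^i)$$

is a damping function that generates the prescribed run. It preserves $Q$ because $L\nu\le1$. $\square$

## 4 Typical convergence points

The report also says, informally, that the limit is almost always a local maximum. We prove a precise version of this, and show that failures like the one in Section 3 require an exceptional $b$. Part (b) follows the usual plan for saddle avoidance, as in [9]. An invariant cone takes the place of the stable manifold theorem, because the soft rule is not differentiable.

**Proposition 4.** *Fix $\mathcal A$ and $L$ as in Section 2. For Lebesgue-almost every $b$:*

*(a) for every damping function, every run in $Q$ converges to a stationary point;*

*(b) if $L\nu\le1$, then for almost every $C_0\in Q$ the soft rule converges to a strict local maximum of $K$ on $Q$.*

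*Proof.* For a stationary point $P$, let $J=\{i:0<P^i<1\}$. Then $P$ solves one of $3^m$ linear systems, in which $N^i(C)=0$ for $i\in J$ and the other coordinates are prescribed to be $0$ or $1$.

If the principal submatrix $\mathcal A_{JJ}$ is singular, the system is solvable only for a null set of $b$. Otherwise it has one solution, which does not depend on $b^i$ for $i\notin J$. After discarding a null set of $b$, there are therefore finitely many stationary points, and each satisfies

$$\mathcal A_{JJ}\text{ is nonsingular},\qquad N^i(P)\ne0\quad(i\notin J).\tag{9}$$

(a) Proposition 1 gives $V_t\to0$. By continuity of the damping function, every limit point is stationary. A bounded sequence with finitely many limit points and steps tending to zero converges.

(b) Fix a stationary point $P$. For $P+W\in Q$, identity (1) gives

$$K(P+W)-K(P)=\tfrac12(W_J,\mathcal A_{JJ}W_J)-\sum_{i\notin J}\bigl(|N^i(P)|+O(\|W\|)\bigr)|W^i|.$$

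So $P$ is a strict local maximum if $J$ is empty or $\mathcal A_{JJ}$ is negative definite. Otherwise, by (9), some vector $U$ supported on $J$ has $(U,\mathcal AU)>0$. It suffices to show that such a $P$ attracts only a null set.

*Comparing two runs.* Let $T$ denote one soft step. Its increment can be written as

$$V^i(C)=\psi_i(N^i(C))-|N^i(C)|\,(C^i-P^i),\qquad \psi_i(s)=(1-P^i)s_+-P^is_-.$$

For $i\notin J$, the first term vanishes near $P$. Hence, for $X,Y\in Q$ within a small distance $\varepsilon$ of $P$, and $W=X-Y$,

$$TX-TY=W'+O(\varepsilon\|W\|),\qquad W'=W+LD\mathcal AW-L\Lambda W.\tag{10}$$

Here $\Lambda=\operatorname{diag}|N^i(P)|$, and $D$ is diagonal. For $i\notin J$ we have $D_{ii}=0$. For $i\in J$, the entry $D_{ii}$ is a difference quotient of $\psi_i$, so it lies in the closed interval with endpoints $P^i$ and $1-P^i$.

For $\mu>0$, consider the form $G(W)=(W,\mathcal AW)-\mu\sum_{i\notin J}(W^i)^2$. If $W\ne0$ is supported on $J$, then $H=D\mathcal AW$ is nonzero by (9), and

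$$G(W')-G(W)=2L(H,\mathcal AW)+L^2(H,\mathcal AH)\ge2\gamma\|H\|^2>0.$$

If $W$ is not supported on $J$, the coefficient of $\mu$ in $G(W')-G(W)$ is positive, since $0<L\Lambda_{ii}\le1$ for $i\notin J$.

The pairs $(W,D)$ with $\|W\|=1$ form a compact set. Its open subsets on which $G(W')>G(W)$ increase with $\mu$ and cover it. So for some $\mu$ and some $\delta>0$, we always have $G(W')-G(W)\ge\delta\|W\|^2$. For small $\varepsilon$, (10) then yields

$$G(TX-TY)\ge G(X-Y).$$

Let $\Omega$ be the Borel set of points whose runs stay within $\varepsilon$ of $P$ and converge to $P$. For $X,Y\in\Omega$, we get $G(X-Y)\le\lim_tG(T^tX-T^tY)=0$. As $G(U)>0$, each line parallel to $U$ meets $\Omega$ at most once. By Fubini's theorem, $\Omega$ is null.

*Pulling back.* The set attracted to $P$ is $\bigcup_{k\ge0}T^{-k}\Omega$. At each point, $T$ agrees with one of $2^m$ polynomial maps, obtained by fixing the targets. The Jacobian determinant of each map at $C=0$ is a polynomial in $b$ with leading term $\pm L^m\prod_ib^i$.

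After discarding another null set of $b$, each determinant is thus a nonzero polynomial in $C$. Each map is then a local diffeomorphism outside a null set, so preimages of null sets under $T$ are null. Hence $P$ attracts only a null set. $\square$

**Example.** For general symmetric $\mathcal A$, part (b) does need to exclude some $b$. Take $K(x,y)=-\frac12x^2-2xy+\frac12y^2$ and $L=\frac14$. On the region $0<3y<x\le1$, the soft rule multiplies $x$ by $1-L(x+2y)$, and $y$ by the smaller positive number $1-L(2x-y)$. The region is therefore invariant, and all its runs tend to the origin. The origin is not a local maximum, since $K(0,y)>0$ for $y>0$.

## 5 Conclusions

With constant parameters, $0<L<2/\|\mathcal A\|$, and iterates in the cube, ABSURDIST converges to a stationary point along a path of finite length. This holds under either damping rule of [2], for every pair of concept systems, every external similarity, and every starting point. The proof rests on one observation: each late iterate nearly solves one of finitely many linear systems, and all exact solutions of that system have the limiting energy.

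The extension to arbitrary continuous damping conjectured in [2] is false, and the range $p<2$ in Theorem 2 is sharp. The extension does hold for almost every external input. Proposition 4 makes no claim about a particular input such as $E=0$, whereas Theorem 2 covers all of them.
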